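# Converse of the generalized Zurek's bound: quantum processes that obey it with bounded heat are Turing simulable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Zurek's bound says that the heat and noise spent on an individual computation $x\to y$ add up to at least the conditional Kolmogorov complexity $K(x|y)$, minus a constant. It has been derived by assuming computable dynamics, as postulated by the Physical Church–Turing thesis. We prove a converse. Consider any quantum process whose mean heat is bounded over its inputs. Suppose that the bound holds, with one constant, whenever the process is used once between two known finite gates. Then, for every accuracy, a single Turing machine simulates the process on all inputs. The heat assumption cannot be dropped. For an isolated process used repeatedly, the bound with a constant independent of the number of uses is equivalent to computability up to a global phase. We also quantify the violation. Every uncomputable oracle can erase suitable data, with no heat and vanishing error, at a rate of $\pi$ nats of conditional complexity per quantum query. For the halting problem this rate is optimal. Finally, the algorithmic Second Law is strictly weaker than Zurek's bound, since an oracle obeys it under repeated use exactly when the oracle is $K$-trivial.

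## I. Introduction

Landauer's principle assigns a minimal heat to the erasure of a statistical ensemble. Zurek [1] proposed a counterpart for a single computation $x\to y$, with $K(x|y)$ in place of Shannon entropy. Kolchinsky [2] derived it for classical and quantum Hamiltonian systems in the form
$$
C(x\to y):=\frac{\beta}{\ln 2}Q(x\to y)+\log\frac1{p(y|x)}\ \ge\ K(x|y)-\gamma. \tag{1}
$$
Here $Q$ is the heat, $p$ is the transition probability, and $\log$ has base 2. The constant $\gamma$ includes the length of a program that describes the protocol.

The derivation assumes that such a program exists. Quantum mechanics does not guarantee this. Nielsen [3] exhibited unitaries that solve the halting problem and asked which unitaries should count as physical. The Physical Church–Turing thesis (PCT) excludes his examples by postulate. Ref. [2] observed that the PCT implies (1), and raised the question of how the thesis is related to thermodynamics.

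In this paper we reverse the implication. We treat the process as a black box and take (1) as the postulate. Our main result is that a process with bounded mean heat which obeys (1) in all single-use experiments can be simulated, to any fixed accuracy, by a Turing machine. Thus, if Zurek's bound is a law of nature, any process that escapes simulation must generate unbounded heat.

It is easy to see that many calls to a halting oracle can defeat (1). The converse has to do more. It must cover every process that cannot be simulated, including noisy processes and those far too weak to solve the halting problem. It must also obtain an unbounded violation from one use. The analogous classical statement is false, because one classical query to a one-bit oracle shifts (1) by at most one bit. Our proof uses interference between queries.

Section II gives the setup. Section III states the converse, quantifies the violation, and compares (1) with the algorithmic Second Law. Examples, prior work and a discussion follow in Secs. IV–VI. Proofs are in the appendices.

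## II. Preliminaries

### A. Physical setup

A *register* has an orthonormal basis of logical states $|0\rangle,|1\rangle,\dots$. We identify integers, tuples and binary strings.

A *device* is a unitary $U$ on a register and a heat bath. The bath has a finite or countable energy basis $|b\rangle$ with energies $\epsilon_b\ge0$. It starts in the Gibbs distribution $q_b=e^{-\beta\epsilon_b}/Z$, and both $Z$ and the mean energy are finite. We do not assume that $U$, $\beta$ or $\epsilon$ is computable.

The device is *isolated* if the bath is one-dimensional. It has *bounded heat* if the mean energy gained by the bath is bounded above, uniformly over all input states of the register. Every device with a finite bath has bounded heat.

An *experiment* $s$ is a finite circuit on finitely many registers, made of known gates and uses of the device. Each use has a fresh bath. A known gate acts on some of the registers, as a unitary matrix with algebraic entries on finitely many of their joint basis states and as the identity on the others. An experiment therefore has a finite description, also written $s$. A *single-use experiment* has two registers and consists of a gate, the device, and another gate.

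Let $U_s$ be the unitary of the whole experiment. Let $x,y$ label joint logical states and $b,c$ joint bath states. As in Ref. [2],
$$
p_s(y|x)=\sum_{b,c}q_b|\langle y,c|U_s|x,b\rangle|^2,\qquad
Q_s(x\to y)=\sum_{b,c}\frac{q_b|\langle y,c|U_s|x,b\rangle|^2}{p_s(y|x)}(\epsilon_c-\epsilon_b),
$$
and the cost $C_s$ is defined as in (1). The device *obeys Zurek's bound* in a class of experiments if there is a finite $\gamma$ such that
$$
C_s(x\to y)+\gamma\ \ge\ K(x|y,s) \tag{2}
$$
for all $s$ in the class and all transitions of positive probability. The constant may depend on the device in any way.

Conditioning on $s$ means that nothing is gained by writing $x$ into the known gates. If $s$ is stored in a read-only register, all single-use experiments merge into one protocol, and (2) becomes (1) for that protocol.

### B. Computability and simulability

We use prefix complexity $K$ and three standard facts about it [4]. It is upper semicomputable. It obeys Kraft's inequality, $\sum_x2^{-K(x|z)}\le1$. Finally, if $\mu(x|z)\ge0$ is lower semicomputable and $\sum_x\mu(x|z)\le1$, then $K(x|z)\le-\log\mu(x|z)+O(1)$. We abbreviate "computably enumerable" to c.e.

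A device is *computable* if one program approximates its matrix elements and Gibbs weights to any precision. For every device, Appendix A of Ref. [2] gives
$$
C_s(x\to y)\ge-\log\tilde p_s(x|y),\qquad 
\tilde p_s(x|y):=\sum_{b,c}q_c|\langle y,c|U_s|x,b\rangle|^2, \tag{3}
$$
where $\sum_x\tilde p_s(x|y)=1$. For a computable device $\tilde p$ is lower semicomputable, so (2) holds in all experiments.

The action of a device on its register and purified bath is the isometry
$$
S\psi=\sum_b\sqrt{q_b}\;U|\psi,b\rangle\otimes|b\rangle .
$$

**Definition.** A device is *simulable* if for every $\delta>0$ there is a program which, given $n$, prints a finite matrix $W_n$ with complex rational entries such that $\|S\psi-W_n\psi\|\le\delta$ for all unit vectors $\psi$ in the span of $|0\rangle,\dots,|n-1\rangle$.

The program may depend on the accuracy, but it must serve all inputs. In particular, if a simulable device maps every $x$ to $g(x)$ with probability at least $2/3$, then $g$ is Turing computable. Simulability is the form of the PCT that we derive.

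## III. Main results

### A. Converse of Zurek's bound

**Theorem 1.** *A device with bounded heat that obeys Zurek's bound in single-use experiments is simulable.*

The proof, in Appendices A and B, has three parts. First, a device that is not simulable hides a step. For every $n$, there are $n$ transition amplitudes that are high up to some position $j$ and low afterwards, and $j$ is incompressible even when one knows which amplitudes were chosen. Second, one coherent use of the device erases $j$ with probability of order $(\ln n)^2/n$. Third, the heat conditioned on this rare event stays bounded. At bounded heat, (2) permits only probability $O(1/n)$.

When the matrix elements are discrete, a sufficiently accurate simulation determines them exactly. This gives an equivalence.

**Corollary.** *Suppose that the matrix elements of an isolated device take finitely many values, each a computable number. Then the device obeys Zurek's bound in single-use experiments if and only if it is computable.*

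The corollary covers every permutation of the logical states.

### B. Repeated use

Repeated use gives an equivalence for all isolated devices. If the time-reversed device is also available, it makes the violations nearly certain.

**Theorem 2.** *Let $U$ be an isolated device.*

*(a) $U$ obeys Zurek's bound in the class of all experiments if and only if it is computable up to a global phase.*

*(b) If $U$ is not simulable, there is $r>0$ with the following property. For all large $N$, some experiment with at most $N$ uses of $U$ and $U^\dagger$ has a transition with zero heat, $p_s(y|x)\ge1-2^{-rN}$, and $K(x|y,s)\ge rN$.*

### C. Thermodynamic value of an oracle

Let $X\subseteq\mathbb N$ have characteristic function $\chi$. Its *oracle* is the isolated device
$$O_X|a,z\rangle=|a,z\oplus\chi(a)\rangle,\qquad a\in\mathbb N,\ z\in\{0,1\}.$$
The least cost per use, in nats, of losing $\kappa$ nats of algorithmic information per use is
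$$
c_X(\kappa,N)=\frac{\ln2}{N}\inf\big\{C_s(x\to y):\ s\text{ uses }O_X\text{ at most }N\text{ times},\ K(x|y,s)\ln2\ge\kappa N\big\}.
$$
For computable $X$, Zurek's bound gives $c_X\ge\kappa-o(1)$. Define
$$
I(\kappa)=\begin{cases}0,&\kappa\le\pi,\\[2pt] \dfrac{2\kappa}{\pi}\arccos\dfrac\pi\kappa-2\operatorname{arcosh}\dfrac\kappa\pi,&\kappa>\pi.\end{cases} \tag{4}
$$
For $\kappa>\pi$ one has $0<I(\kappa)<\kappa-\pi$.

**Theorem 3.** *Let $X$ be any uncomputable set.*

*(a) For every $N$, some experiment with $N$ uses of $O_X$ and only permutation gates has a deterministic transition with $K(x|y,s)\ge N$. All transitions of such experiments satisfy $K(x|y,s)\le N+O(1)$.*

*(b) With general gates, there are $N$-use experiments and transitions with $p_s(y|x)\to1$ and*
$$K(x|y,s)\ln2\ \ge\ \pi N-O(N^{2/3}).$$
*Moreover, $\limsup_N c_X(\kappa,N)\le I(\kappa)$ for every $\kappa>0$.*

*(c) If $X$ is c.e., then $\lim_Nc_X(\kappa,N)=I(\kappa)$. This remains true if experiments may also make unlimited use of a fixed computable device with a heat bath.*

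The theorem describes a gap. A computable oracle saves at most a constant against Zurek's bound, however often it is used. Every other oracle saves, on suitable inputs, $k_BT\ln2$ per classical use and asymptotically at least $\pi k_BT$ per quantum use. Neither constant can be raised for transitions with vanishing error, and the halting problem attains both.

### D. Comparison with the Second Law

The algorithmic Second Law [5,6] takes the unconditional complexity of a state as its entropy. Keeping one final state in its integral fluctuation inequality gives
$$
C_s(x\to y)+\gamma\ \ge\ K(x,s)-K(y,s). \tag{5}
$$
Since $K(x,s)\le K(y,s)+K(x|y,s)+O(1)$, (2) implies (5).

**Theorem 4.** *(a) A device with bounded heat that obeys (5) in single-use experiments is simulable by programs with access to the halting problem.*

*(b) An oracle $O_X$ obeys (5) in the class of all experiments if and only if $X$ is $K$-trivial, meaning that $K(\chi(0)\cdots\chi(n-1))\le K(n)+O(1)$.*

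Uncomputable $K$-trivial sets exist [7]. Thus the Second Law (5) restricts the dynamics but does not imply the PCT. The conditional complexity in Zurek's bound is what closes the difference.

## IV. Examples

### A. Example 1: Erasure with a halting oracle

For the halting problem, the violation is explicit. Let $n=2^\ell+1$. For $1\le i\le n$, let $a_i$ be a program that halts exactly when $K(j)<\ell$ for all $1\le j<i$. By Kraft's inequality, there is a least $j^*\le2^\ell$ with $K(j^*)\ge\ell$. Then $a_i$ halts exactly when $i\le j^*$.

For large $N$ and $\ell\ln2=\pi N-O(N^{2/3})$, the circuit of Appendix D erases $j^*$ with $N$ queries and probability above $0.99$. Such a circuit can be found by search from $N$ and $\ell$, so the whole apparatus has complexity $O(\log N)$. It turns $\ell$ incompressible bits into blank bits without heat. A Szilard engine can then convert the blank bits into $(\pi-o(1))k_BT$ of work per query.

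### B. Example 2: Paying with unbounded heat

Take bath states $b\in\mathbb Z$ with $\beta\epsilon_b=|b|\ln2$. For any $X$, let
$$U|a,z,b\rangle=|a,z\oplus\chi(a),b+a\rangle .$$
A pair of bath states $(b,c)$ determines the address $a=c-b$. In a single-use experiment, the amplitude for that pair therefore equals the amplitude for one of the two computable devices with $\chi\equiv0$ or $\chi\equiv1$.

Hence $\tilde p_s\le\tilde p_s^{\,0}+\tilde p_s^{\,1}$, and (3) gives (2). This device computes $\chi$ exactly and obeys Zurek's bound in single-use experiments. Its heat grows linearly in $a$. So the heat assumption in Theorem 1 cannot be dropped.

### C. Example 3: An uncomputable constant of nature

Let $U=\mathrm{diag}(\omega,1,1,\dots)$ with $\omega$ an uncomputable phase. Then
$$U=\tfrac{1+\omega}2\,\mathbb 1+\tfrac{1-\omega}2\,\mathrm{diag}(-1,1,1,\dots).$$
By Cauchy–Schwarz, each single-use transition probability is at most the sum of those for two computable devices. So (2) holds in single-use experiments, and "simulable" in Theorem 1 cannot be replaced by "computable". By Theorem 2(a), repeated use does expose $\omega$.

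## V. Relation to prior work

Algorithmic bounds on heat and entropy have been derived for computable dynamics [1,2,5,6,8]. Wolf [9] also connected the Second Law with computation, and obtained a different dichotomy for the Church–Turing hypothesis from Bell correlations. We know of no earlier derivation of simulability from a bound on heat.

Lemma 1 below adapts the method of Kummer's proof of Beigel's cardinality conjecture [10] to real-valued functions. It uses the passage from trees to orders of Shelah and Hodges [11], real-valued versions of which appear in learning theory [12]. Theorem 3(a) is essentially a consequence of Kummer's method. Theorem 2(a) uses a counting argument of Meyer, reported in Ref. [13]. Theorem 4(b) is a direct application of the theorem that $K$-trivial sets are low for $K$ [14].

Our experiments are time reversals of algorithms for searching an ordered list. Farhi, Goldstone, Gutmann and Sipser [15] found the one-query success probability of order $(\ln n)^2/n$. We use a similar kernel, with amplitudes that are controlled only by inequalities and with a bath present. Høyer, Neerbek and Shi [16] proved that exact ordered search needs $(\ln n)/\pi-O(1)$ queries, and Carolan and Childs [17] recently matched this to leading order. The constant $\pi$ in ordered search, and the idea of attaining it through a continuum version of the problem, are due to these authors. Appendix D derives the weighted estimates that we need.

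## VI. Discussion

Ref. [2] showed that computable dynamics obey Zurek's bound. We have shown that the bound, for processes of bounded heat, forces simulability in turn. For isolated systems, Theorem 2(a) gives a thermodynamic characterization of the computable unitaries, which bears on Nielsen's question.

These results do not show that nature obeys either principle. They assume that arbitrary finite gates are available, and they place no limit on the size of an experiment. The violation in Theorem 1 occurs on rare transitions and grows slowly with that size. The nearly deterministic violations in Theorems 2 and 3 use the device many times.

Two questions remain open. One is to characterize exactly the devices that obey the single-use bound. At bounded heat, they include the computable devices and are contained in the simulable ones. The other is whether a time-bounded version of (2) forces efficient simulation.

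## APPENDIX A: INCOMPRESSIBLE STEPS

Call $f:\mathbb N\to[-1,1]$ *approximable* if, for every $\eta>0$, some computable $g:\mathbb N\to\mathbb Q$ satisfies $|f-g|\le\eta$ everywhere. Given $\mathbf a=(a_1,\dots,a_n)$ and $1\le j<n$, say that $f$ has a *step of height $\eta$ at $j$ along $\mathbf a$* if
$$f(a_i)\ge f(a_{i'})+\eta\qquad\text{whenever } i\le j<i'.$$

**Lemma 1.** *If $f$ is not approximable, there is a rational $\eta>0$ with the following property. Let $J\subseteq\{1,\dots,n-1\}$ be nonempty. Let $k:J\times\mathbb N^n\to\mathbb Z$ be upper semicomputable, with $\sum_{j\in J}2^{-k(j,\mathbf a)}\le1$ for all $\mathbf a$. Then, for some $\mathbf a$ and $j\in J$, the function $f$ has a step of height $\eta$ at $j$ along $\mathbf a$, and $k(j,\mathbf a)\ge\log|J|$.*

*Proof.* Choose a rational $\eta>0$ such that no computable function is everywhere within $8\eta$ of $f$. Suppose that the conclusion fails for some $n,J,k$.

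A *guess* is a function $t$ from a finite initial segment of $\mathbb N$ to $\mathbb Q\cap[-1,1]$. Call it *admissible* if $k(j,\mathbf a)<\log|J|$ whenever $j\in J$, the entries of $\mathbf a$ lie in its domain, and $t$ has a step of height $2\eta$ at $j$ along $\mathbf a$. The admissible guesses form a c.e. set. By our supposition, every guess within $\eta/2$ of $f$ on its domain is admissible.

We will find one $\mathbf a$ such that, for every $1\le j<n$, some admissible guess has a step of height $2\eta$ at $j$ along $\mathbf a$. Then $k(j,\mathbf a)<\log|J|$ for all $j\in J$, which contradicts the assumed bound on the sum.

*Step 1: deep splitting trees exist.* A *splitting tree* is a finite complete binary tree with admissible guesses at its leaves and integers at its inner nodes. At a node labelled $a$, all leaves below must be defined at $a$, and every leaf on the right must exceed every leaf on the left at $a$ by at least $6\eta$. A single leaf is a tree of depth 0.

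Suppose that the depths are bounded. A *box* is a finite list of conditions of the form "$t(a)$ is defined and lies in $A$", where $A$ is an open rational interval containing $f(a)$. Every box contains admissible guesses. Let $d(B)$ be the largest depth of a splitting tree with all leaves in the box $B$. Fix $B$ minimizing $d(B)$, and write $d$ for the minimum.

Define a program as follows. On input $a$, it searches for a splitting tree of depth $d$ whose leaves lie in $B$, are defined at $a$, and have values at $a$ within $\eta$ of one another. It outputs the value $g(a)$ of the first leaf.

Add to $B$ a condition at $a$ with an interval of length $\eta$. By minimality, the smaller box still supports a tree of depth $d$. So the search halts, and there is a tree of depth $d$ in $B$ whose values at $a$ are within $\eta$ of $f(a)$. If $|g(a)-f(a)|>8\eta$, this tree and the tree found by the program can be joined under a root labelled $a$. That gives depth $d+1$ in $B$, which is impossible. Hence $|g-f|\le8\eta$ everywhere, contrary to the choice of $\eta$.

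*Step 2: from trees to steps.* Partition $[-1,1]$ into $R$ intervals of length at most $\eta$. We use a Ramsey property. If the inner nodes of a tree of depth $d_1+\dots+d_R$ are given $R$ colors, then for some $l$ there is an embedded tree of depth $d_l$ whose inner nodes all have color $l$. Embeddings send leaves to leaves and preserve left and right descendants.

This follows by induction, and is trivial if some $d_l=0$. Otherwise, let the root have color $l$, and apply the claim to both children with $d_l$ lowered by one. Either another color succeeds, or the two resulting trees can be joined under the root.

Start with a sufficiently deep splitting tree and repeat the following round $2Rn$ times.

1. Let $t$ be a leaf with the largest domain. It is defined at every inner label.
2. Color each inner node $a$ by the interval containing $t(a)$. Pass to a monochromatic embedded tree. Let $v$ be the midpoint of its interval, and record $t$ and the root label $a$.
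3. Either all right leaves are at least $v+3\eta$ at $a$, or all left leaves are at most $v-3\eta$ at $a$. Keep a child for which this holds.

A round reduces the depth from $D$ to $\lfloor D/R\rfloor-1$, so a finite initial depth suffices.

Some $n$ rounds share the same interval and the same side. Let their records be $(t_1,a_1),\dots,(t_n,a_n)$, in order. If the side is right, then
$$t_{j+1}(a_i)\ge v+3\eta\quad(i\le j),\qquad |t_{j+1}(a_i)-v|\le\eta/2\quad(i>j).$$
So $t_{j+1}$ has a step of height $2\eta$ at $j$ along $(a_1,\dots,a_n)$. If the side is left, $t_{j+1}$ has such a step at $n-j$ along the reversed tuple. In both cases every position occurs. ∎

## APPENDIX B: DERIVATION OF THEOREM 1

Let $E>0$ bound the initial and final mean energies of the bath, over all inputs. Enumerate as $(\phi_a,\psi_a)$ all pairs of finitely supported unit vectors with algebraic entries. Define
$$
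T_{cb}=\sqrt{q_b}\,\langle c|U|b\rangle,\qquad f_{cb}(a)=\operatorname{Re}\langle\phi_a|T_{cb}|\psi_a\rangle,
$$
so that $S\psi=\sum_{b,c}T_{cb}\psi\otimes|c,b\rangle$.

### 1. From amplitudes to simulation

**Lemma 2.** *If a device has bounded heat and every $f_{cb}$ is approximable, then it is simulable.*

*Proof.* Fix a rational $0<\delta<1/4$. Let $\Pi$ project onto the pairs $(c,b)$ with $\epsilon_b,\epsilon_c\le2E/\delta$. There are finitely many such pairs because $Z<\infty$. Markov's inequality gives $\|\Pi S\psi\|^2\ge1-\delta$ for every unit vector $\psi$. Let $P_m$ project onto the first $m$ logical states.

For one such pair, take a computable $g$ within a rational $\eta>0$ of $f_{cb}$. Given $m$, choose a finite algebraic $1/4$-net of the unit sphere of $\operatorname{ran}P_m$. Search for a complex rational $m\times m$ matrix $W$ such that $\operatorname{Re}\langle\phi|W|\psi\rangle$ differs from $g$ by less than $2\eta$ on all pairs from the net. Such a matrix exists. The difference $D=W-P_mT_{cb}P_m$ obeys $\|D\|\le3\eta+\|D\|/2$, so $\|D\|\le6\eta$.

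Take $\eta$ small and combine the finitely many pairs. We obtain one program that prints, for each $m$, a matrix $G_m$ with $\|G_m-P_m\Pi SP_m\|\le\delta$.

Given $n$, search for $m\ge n$ such that $\|G_m\psi\|>1-3\delta$ for all unit $\psi\in\operatorname{ran}P_n$. This condition is decidable. The search ends because $P_m\Pi SP_n\to\Pi SP_n$ in norm. For the $m$ found, $\|P_m\Pi S\psi\|>1-4\delta$. Since $P_m\Pi$ is a projection and $\|S\psi\|=1$, it follows that $\|S\psi-G_m\psi\|\le\sqrt{8\delta}+\delta$. ∎

### 2. The experiment

Suppose that the device is not simulable. By Lemma 2, some $f=f_{c_0b_0}$ is not approximable. Take $\eta$ from Lemma 1. For $n\ge4$ and $1\le i,j\le n$, define
$$
F_{ji}=\frac1{n\sin[\pi(j-i+\frac12)/n]} .
$$
With $l$ ranging over $-\frac{n-1}2,\dots,\frac{n-1}2$,
$$\frac1n\sum_le^{2\pi\mathrm i\,l(j+1/2)/n}\,e^{-2\pi\mathrm i\,li/n}=(-1)^{j-i}F_{ji}.$$
The left side is a product of two unitary matrices, so $F$ is orthogonal. Its entries are positive for $i\le j$ and negative for $i>j$. All rows have the same absolute sum,
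$$
L:=\sum_i|F_{ji}|=\sum_{l=0}^{n-1}\frac1{n\sin[\pi(l+\frac12)/n]}\ \ge\ \frac{\ln n}{\pi}.
$$
Let $J$ be the set of $j<n$ with $|\sum_iF_{ji}|\le2$. Orthogonality gives $\sum_j(\sum_iF_{ji})^2=n$, so $|J|\ge3n/4-1\ge n/2$.

Given $\mathbf a$, define a single-use experiment $s(\mathbf a)$, with the device on the second register. Its first and second gates act, respectively, as
$$
|j,0\rangle\mapsto\sum_iF_{ji}|i\rangle|\psi_{a_i}\rangle\quad(1\le j\le n),\qquad\qquad 
\frac1{\sqrt n}\sum_i|i\rangle|\phi_{a_i}\rangle\mapsto|0,0\rangle .
$$
Gram–Schmidt completes both maps to finite algebraic unitaries, computably in $\mathbf a$. For $x_j=(j,0)$ and $y=(0,0)$, we have $p_s(y|x_j)=\sum_{b,c}|A_{cb}|^2$, where
$$
A_{cb}=\frac1{\sqrt n}\sum_iF_{ji}\langle\phi_{a_i}|T_{cb}|\psi_{a_i}\rangle. \tag{B1}
$$

### 3. The violation

*Complexity.* Apply Lemma 1 with $k(j,\mathbf a)=K(x_j|y,s(\mathbf a))$. We obtain $\mathbf a$ and $j\in J$ such that $f$ has a step of height $\eta$ at $j$, and
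$$K(x_j|y,s)\ge\log(n/2). \tag{B2}$$

*Noise.* There is $w\in[-1,1]$ with $f(a_i)-w\ge\eta/2$ for $i\le j$ and $f(a_i)-w\le-\eta/2$ for $i>j$. These signs match those of $F_{ji}$. For large $n$,
$$\sqrt n\,\operatorname{Re}A_{c_0b_0}=\sum_iF_{ji}(f(a_i)-w)+w\sum_iF_{ji}\ \ge\ \frac{\eta L}2-2\ \ge\ \frac{\eta L}4 .$$
Therefore
$$p_s(y|x_j)\ge\frac{\eta^2L^2}{16n}. \tag{B3}$$

*Heat.* For each $i$,
$$\sum_{b,c}\epsilon_c|\langle\phi_{a_i}|T_{cb}|\psi_{a_i}\rangle|^2\le\sum_{b,c}\epsilon_c\|T_{cb}\psi_{a_i}\|^2\le E .$$
The triangle inequality for this weighted norm, applied to (B1), gives $\sum_{b,c}\epsilon_c|A_{cb}|^2\le EL^2/n$. Since $\epsilon_b\ge0$, division by (B3) yields
$$Q_s(x_j\to y)\le16E/\eta^2. \tag{B4}$$

Combining (B2)–(B4),
$$
K(x_j|y,s)-C_s(x_j\to y)\ \ge\ 2\log(\eta L)-5-\frac{16\beta E}{\eta^2\ln2}.
$$
The right side diverges as $n\to\infty$, so (2) fails for every finite $\gamma$. ∎

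## APPENDIX C: DERIVATION OF THEOREM 2

In this appendix, let $f(a)=|\langle\phi_a|U|\psi_a\rangle|^2$. By polarization in both vectors, each product $\langle\phi_a|U|\psi_a\rangle\overline{\langle\phi_{a'}|U|\psi_{a'}\rangle}$ is an explicit linear combination of at most 16 values of $f$, with bounded coefficients. Fix $a'$ with nonzero amplitude. It follows that if $f$ is computable, then so is $U$ up to a global phase. Likewise, if $f$ is approximable, then $U$ is simulable by Lemma 2.

### 1. Equivalence

A global phase changes no probability, so sufficiency follows from (3). For necessity, assume (2) with an integer $\gamma$.

Define an experiment $s_l$ with $M_l$ registers for each $a<l$. On each register, apply a gate taking $|0\rangle$ to $\psi_a$, then $U$, then a gate taking $\phi_a$ to $|0\rangle$. Let $y$ be all zeros. As a function of $x$, $p_{s_l}(y|x)$ is a product probability distribution, in which a register of type $a$ equals 0 with probability $f(a)$.

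Let $z(x)\in[0,1]^l$ list the frequencies of zeros, and put $f_l=(f(0),\dots,f(l-1))$. Choose $M_l$ computably so that $\|z(x)-f_l\|_\infty\le2^{-l}$ with probability above $1/2$. By (2), this event has mass above $2^{-\gamma-1}$ under $\mu_l(x)=2^{-K(x|y,s_l)}$.

Enumerate the rational points $z$ for which
$$\mu_l\{x:\|z(x)-z\|_\infty\le2\cdot2^{-l}\}>2^{-\gamma-1}.$$
Keep a point only if it is more than $4\cdot2^{-l}$ from all points already kept. The resulting list $E_l$ has at most $2^{\gamma+1}$ points, by Kraft's inequality. One of them is within $5\cdot2^{-l}$ of $f_l$.

Let $M=\limsup_l|E_l|$, and fix $l_0$ beyond which $|E_l|\le M$. The levels $l\ge l_0$ with $|E_l|=M$ form an infinite c.e. set, and at these levels we know when the list is complete. Consider the points of $[0,1]^{\mathbb N}$ whose first $l$ coordinates lie within $5\cdot2^{-l}$ of $E_l$ at every such level. They form a closed set with an effectively enumerable open complement. This set contains $f$ and has at most $M$ elements.

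Intersect it with a closed rational box that isolates $f$. By compactness, enumerating the complement eventually confines any given coordinate to an arbitrarily short interval. Hence $f$ is computable. ∎

### 2. Nearly deterministic violations

If $U$ is not simulable, $f$ is not approximable. Take $\eta$ from Lemma 1, and let $\mathcal W$ be the set of multiples of $\eta/4$ in $[0,1]$. If $f$ has a step of height $\eta$ at $j$ along $\mathbf a$, some $w\in\mathcal W$ separates the high and low values with margin $\eta/4$.

Preparing $\psi_{a_i}$, applying $U$ and testing for $\phi_{a_i}$ succeeds with probability $f(a_i)$. Given $w$, $O(\eta^{-2})$ such trials decide whether $i\le j$ with error at most $1/3$. With independent comparisons of this quality, noisy binary search finds $j$ with error at most $1/n$ after $O(\log n)$ comparisons [18].

Implement this search as a unitary circuit $B$ on blank registers. The experiment $s(\mathbf a,w)$ applies $B$, subtracts its answer from a data register modulo $n$, and applies $B^\dagger$. Let $x_j$ have $j$ in the data register and zeros elsewhere, and let $y$ be all zeros. The amplitude of $x_j\to y$ equals the success probability of the search, so $p_s(y|x_j)\ge(1-1/n)^2$.

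Apply Lemma 1 with $J=\{1,\dots,n-1\}$ and
$$k(j,\mathbf a)=\min_{w\in\mathcal W}K(x_j|y,s(\mathbf a,w))+\lceil\log|\mathcal W|\rceil .$$
This gives such a transition with $K(x_j|y,s)\ge\log n-O(1)$. Taking $\log n$ to be a small constant multiple of $N$ proves (b). ∎

## APPENDIX D: DERIVATION OF THEOREM 3

If $X$ is uncomputable, $\chi$ is not approximable. A step of $\chi$ at $j$ means that
$$\chi(a_i)=1\iff i\le j. \tag{D1}$$
We will build experiments $s(\mathbf a)$, computably in $\mathbf a$, that take a state $x_j$ encoding $j$ to the blank state $y$ whenever (D1) holds. Lemma 1 then supplies an instance of (D1) with
$$K(x_j|y,s(\mathbf a))\ge\log(n-1). \tag{D2}$$

### 1. Classical experiments

Let $n=2^N+1$, and let $x_j$ hold $j-1$ in binary. Under (D1), each bit equals $\chi(a_i)$ for an index $i$ determined by the more significant bits, as in binary search. Clear the bits from least to most significant. For each bit, load the address, use the oracle once, and unload the address. Then (D2) gives $K(x_j|y,s)\ge N$.

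Conversely, a circuit of permutations can be run backwards from $y$, given $s$ and the $N$ oracle answers. So $K(x|y,s)\le N+O(1)$. This proves (a).

### 2. The Hilbert transform

Fix $0\le\alpha<1$ and set
$$
\sigma=\frac{1+\alpha}2,\qquad m=\tan\frac{\pi\sigma}2,\qquad \kappa_\alpha=\frac{d}{d\alpha}(2\ln m)=\frac{\pi}{\cos(\pi\alpha/2)} .
$$
Substitution in (4) gives
$$I(\kappa_\alpha)=\alpha\kappa_\alpha-2\ln m. \tag{D3}$$
Write $\|v\|_{\pm\alpha}^2=\int|u|^{\pm\alpha}|v(u)|^2du$. The Hilbert transform
$$\mathsf Hv(u)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{v(u')}{u-u'}\,du'$$
is unitary on $L^2(\mathbb R)$ and commutes with translations. We use its classical Mellin representation [19]. For $0<\operatorname{Re}z<1$,
$$
\mathsf H|u|^{-z}=\tan\tfrac{\pi z}2\,\operatorname{sgn}(u)|u|^{-z},\qquad 
\mathsf H\big[\operatorname{sgn}(u)|u|^{-z}\big]=-\cot\tfrac{\pi z}2\,|u|^{-z}.
$$
On the space with norm $\|\cdot\|_\alpha$, the transform acts by these multipliers along the line $z=\sigma+\mathrm i\tau$. On that line,
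$$\big|\tan\tfrac{\pi z}2\big|^2=\frac{\cosh\pi\tau-\cos\pi\sigma}{\cosh\pi\tau+\cos\pi\sigma}\in[1,m^2].$$
Consequently,
$$\|\mathsf Hv\|_\alpha\le m\|v\|_\alpha. \tag{D4}$$

### 3. Achievability

Let $\mathsf S=\operatorname{sgn}(u)\,\mathsf H$. Write an even function as $2^{-1/2}|u|^{-\sigma}G(\ln|u|)$, so that its $\alpha$-norm is the $L^2$ norm of $G$. Then $\mathsf S$ multiplies the component $e^{-\mathrm i\tau r}$ of $G(r)$ by $M(\tau)=\tan[\pi(\sigma+\mathrm i\tau)/2]$. We have $|M|\le m$, and near zero
$$M(\tau)=m\exp[\mathrm i\kappa_\alpha\tau+O(\tau^2)].$$

Let $\Delta=N^{2/3}$. Fix a smooth real function $\varphi$ of unit $L^2$ norm supported in $[-2,-1]$, and put $G_0(r)=\Delta^{-1/2}\varphi(r/\Delta)$. Let $G_N$ be its image under $\mathsf S^N$. Substitute $\tau=\xi/\Delta$ in Plancherel's formula. Since $N/\Delta^2\to0$, dominated convergence gives
$$\big\|m^{-N}G_N-G_0(\cdot-\kappa_\alpha N)\big\|_{L^2}\to0. \tag{D5}$$

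Define
$$
v(u)=2^{-1/2}|u|^{-\sigma}G_0(\ln|u|),\qquad h(u)=2^{-1/2}|u|^{\sigma-1}G_0(\ln|u|-\kappa_\alpha N).
$$
Then $\|v\|_0^2\le e^{2\alpha\Delta}$ and $\|h\|_0^2\le e^{\alpha\kappa_\alpha N}$. By (D5), $\int h\,\mathsf S^Nv\,du=m^N(1+o(1))$.

This overlap is stable under shifts of $h$. The support of $h$ lies in $|u|\ge\rho:=e^{\kappa_\alpha N-2\Delta}$, and differentiation gives $\|h'\|_{-\alpha}=O(1/\rho)$. Take $n=\lfloor e^{\kappa_\alpha N-3\Delta}\rfloor$. Shifts by at most $n$ change the weight $|u|^{-\alpha}$ on this support by a bounded factor. Hence, uniformly in $1\le j<n$,
$$\|h(\cdot+j)-h\|_{-\alpha}=O(n/\rho)=o(1).$$
Since $\|\mathsf S^Nv\|_\alpha\le m^N$, Cauchy–Schwarz gives
$$\int h(u)\,(\mathsf S^Nv)(u-j)\,du=m^N(1+o(1)). \tag{D6}$$

For large $N$, $v$ is supported in $|u|<1/2$, so its integer translates are orthogonal. Consider the following procedure, with $L^2(\mathbb R)$ as a register.

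1. Map $|j\rangle$ to $v(\cdot-j)/\|v\|_0$.
2. Repeat $N$ times: apply $\mathsf H$, then multiply by $\operatorname{sgn}(u-j)$.
3. Apply a unitary taking $h/\|h\|_0$ to $|0\rangle$.

Choose the logical basis so that each basis function is supported in one cell $(i-1,i]$. Under (D1), the sign on cell $i$ is $(-1)^{\chi(a_i)}$ for $1\le i\le n$. On all other cells it does not depend on $j$. So the multiplication takes one oracle use. On cells $1,\dots,n$ we load the address $a_i$ and the answer state $|-\rangle$. On the other cells we load $|+\rangle$ and apply the known sign. After the query we unload.

By (D3) and (D6), the probability of ending in the blank state is at least
$$(1-o(1))\exp[-NI(\kappa_\alpha)-2\alpha\Delta]. \tag{D7}$$
Every unitary is a strong limit of finite algebraic gates, and for each $N$ only $n-1$ amplitudes matter. Hence a finite circuit also satisfies (D7). It depends on $\mathbf a$ only through the gates that load and unload addresses, so (D2) applies and gives
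$$K(x_j|y,s)\ln2\ge\kappa_\alpha N-O(N^{2/3}).$$
The case $\alpha=0$ is the first claim of (b). For the second, take $\kappa_\alpha>\kappa$ and let $\kappa_\alpha$ decrease to $\max(\kappa,\pi)$.

### 4. Optimality

**Lemma 3.** *Let $0<\alpha<1$ and $X_1\subseteq\dots\subseteq X_n$. Let $\psi_j$ be the final state of a fixed unitary circuit, started in a fixed state, with at most $N$ queries to $O_{X_j}$. For mutually orthogonal projections $\Pi_j$,*
$$\sum_j\|\Pi_j\psi_j\|^2\le D_\alpha\,n^{1-\alpha}m^{2N},$$
*where $D_\alpha$ depends only on $\alpha$.*

*Proof.* At each stage of the circuit, let $\Psi(\theta)$ be the current state for oracle $X_j$ when $\theta\in[j-1,j)$, and zero outside $[0,n)$. We track $\|\hat\Psi\|_\alpha$, where the hat denotes the unitary Fourier transform in $\theta$.

Let $\iota$ be the indicator of $[0,1)$. Both norms $\|\hat\iota\|_{\pm\alpha}$ are finite because $\alpha<1$. Initially, $\|\hat\Psi\|_\alpha^2=n^{1-\alpha}\|\hat\iota\|_\alpha^2$. Unitaries that do not depend on the oracle preserve this norm.

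In the basis $|a,\pm\rangle$ the oracles are diagonal. Because the sets increase, a query multiplies each component of $\Psi$ by $\pm1$ or by $\pm\operatorname{sgn}(\theta-\theta_0)$ for some $\theta_0$. In Fourier space, the latter is $\mathsf H$ up to multiplication by functions of modulus one. By (D4), a query increases $\|\hat\Psi\|_\alpha$ by a factor of at most $m$.

At the end, Parseval's identity and Cauchy–Schwarz give
$$\|\Pi_j\psi_j\|=\Big\|\int_{j-1}^j\Pi_j\Psi\,d\theta\Big\|\le\|\hat\iota\|_{-\alpha}\,\|\Pi_j\hat\Psi\|_\alpha .$$
Squaring and summing over $j$ proves the claim. ∎

Let $X$ be c.e., with finite stages $X^{(t)}$ increasing to $X$. Let $\tilde p^{(t)}_s$ be the distribution (3) with oracle $X^{(t)}$. It is lower semicomputable, uniformly in $s$ and $t$. It converges to $\tilde p_s$ because the oracles converge strongly. Both statements remain true if $s$ also uses a fixed computable device with a bath.

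Given $s$, $y$ and an integer $l\ge1$, we can therefore enumerate
$$\mathcal E_l=\{x:\ \tilde p_s^{(t)}(x|y)>2^{-l}\text{ for some }t\}.$$
Take $n$ distinct elements of this set and order them by a witnessing stage $t$. Apply Lemma 3 to the reversed circuit started in $|y,c\rangle$, with $\Pi_j$ projecting onto the $j$th element, and average over $q_c$. This gives $n2^{-l}\le D_\alpha n^{1-\alpha}m^{2N}$. Hence
$$\alpha\log|\mathcal E_l|\le l+2N\log m+\log D_\alpha .$$

By (3), a transition of finite cost $C$ has $C\ge0$ and $x\in\mathcal E_l$ for $l=\lfloor C\rfloor+1$. Describe $x$ by $l$ and its position in the enumeration. We obtain
$$
\alpha K(x|y,s)\le C+2N\log m+O(\log(C+N+2)),
$$
with a constant independent of $s,x,y$. Thus $\liminf_Nc_X(\kappa,N)\ge\alpha\kappa-2\ln m$. For $\kappa>\pi$, choose $\kappa_\alpha=\kappa$ and use (D3). For $\kappa\le\pi$, use $C\ge0$. Together with (b), this proves (c). ∎

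## APPENDIX E: DERIVATION OF THEOREM 4

(a) The proofs of Lemmas 1 and 2 remain valid when all programs have access to the halting problem. In Appendix B, use
$$k(j,\mathbf a)=K(x_j,s(\mathbf a))-K(y,s(\mathbf a))+k_0 .$$
This function is computable from the halting problem. For a suitable constant $k_0$ it obeys the sum condition of Lemma 1, because $\sum_x2^{-K(x,s)}=O(2^{-K(s)})$ and $K(y,s)\le K(s)+O(1)$ for the blank state $y$. Equations (B3) and (B4) are unchanged. So a device with bounded heat that is not simulable relative to the halting problem violates (5) by unbounded amounts.

(b) Let $s_n$ add $\chi(0),\dots,\chi(n-1)$ to $n$ data bits modulo 2. It erases the string $\chi(0)\cdots\chi(n-1)$ at zero cost. If (5) holds, the complexity of this string is at most $K(s_n)+O(1)\le K(n)+O(1)$.

Conversely, let $X$ be $K$-trivial. By Ref. [14], the complexity relative to $X$ satisfies $K^X(z)=K(z)+O(1)$ for all strings $z$. The distribution in (3) is computable from $X$, so
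$$
C_s(x\to y)+O(1)\ \ge\ K^X(x|y,s)\ \ge\ K^X(x,s)-K^X(y,s)-O(1).
$$
Replacing $K^X$ by $K$ on the right gives (5). ∎
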